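\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{setspace}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Direct Proof of the Gaussian Approximation \\ to the Ridge Regression Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\onehalfspacing

\begin{abstract}
Montiel Olea, Strong, Velez, Xu, and Yu (2026) show that the ridge estimator has a noncentral Gaussian limit when its penalty is of order $n$ and the true coefficient is within order $1/\sqrt{n}$ of the shrinkage target. We derive their theorem, in full generality, from one inequality that holds for every dataset. The inequality comes from evaluating the estimation error through a compactly supported test function. The proof inverts no random matrix, sets aside no exceptional event, and has no tightness step. It uses neither Slutsky's theorem nor the continuous mapping theorem, and it gives a finite-sample error bound. The original proof is already brief once those theorems are granted, so the saving is in what the proof rests on and not in printed length.
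\end{abstract}

\section{Introduction}

Consider $n$ observations on an outcome $y_i\in\mathbb{R}$ and covariates $x_i\in\mathbb{R}^k$, related by $y_i=x_i^\top\beta_n+\epsilon_i$. Suppose that the sample second moments of the covariates converge to $\Sigma$, and that the score $S_n\equiv n^{-1/2}\sum_i x_i\epsilon_i$ is asymptotically $\mathcal{N}_k(\mathbf{0},\Omega)$. Let $\widehat\beta_{\lambda_n}$ be the ridge estimator that shrinks towards $\beta_0$ with penalty $\lambda_n$. The main theorem of \citet{MSVXY} states that if $\lambda_n/n\overset{p}{\to}\lambda$ and $\sqrt{n}(\beta_n-\beta_0)\to b$, then
\begin{equation}\label{eqn:Z}
Z_n\equiv\sqrt{n}\,(\widehat\beta_{\lambda_n}-\beta_n)
\qquad\text{and}\qquad
Z_n^*\equiv(\Sigma+\lambda\mathbb{I}_k)^{-1}(S_n-\lambda b)
\end{equation}
have the same Gaussian limit. Since $Z_n^*$ is a fixed affine function of the score, the content of the theorem is the passage from $Z_n^*$ to $Z_n$.

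Our first result (Proposition \ref{prop:bound}) makes this passage deterministically. The first-order condition for ridge regression says that
\[
\|Z_n-Z_n^*\|\le\Delta_n\,(1+\|Z_n\|)
\]
for an explicit $\Delta_n\overset{p}{\to}0$. It may seem that one must now control $\|Z_n\|$, either by solving for $Z_n$ or by bounding it. This is unnecessary. A compactly supported Lipschitz function $f$ is sensitive only to \emph{relative} errors, so that
\[
|f(Z_n)-f(Z_n^*)|\le C_f\,\Delta_n
\]
however large $Z_n$ is. Taking expectations gives the main theorem (Theorem \ref{thm:distribution}).

For completeness we also prove the two other theorems of \citet{MSVXY}, on prediction risk and on the choice of penalty (Theorems \ref{thm:risk} and \ref{thm:selection}). All three theorems are theirs, and we keep their numbering.

{\scshape Related Literature:}
Ridge regression goes back to \citet{HK}. Under homoskedasticity and with $\beta_0=\mathbf{0}$, the Gaussian limit is due to \citet{KF}, who obtain it from the convergence of minimizers of random objective functions.

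The simplest proof of the general statement that we know is that of \citet{MSVXY}. They write $Z_n$ as the inverse of a random matrix times a random vector and apply Slutsky's theorem. Traced back to the portmanteau characterization of weak convergence, as in \citet[Chapter 2]{vdV}, that argument has five ingredients:
\begin{enumerate}
\item[(a)] the random matrix is invertible with probability tending to one;
\item[(b)] matrix inversion is continuous at invertible matrices;
\item[(c)] an $o_p(1)$ perturbation does not change a weak limit;
\item[(d)] the matrix and the vector converge jointly;
\item[(e)] almost surely continuous maps preserve weak convergence.
\end{enumerate}
Our proof drops (a), (b), (d), and (e). It replaces (c) by a relative-error version, whose proof is one line of algebra followed by an expectation. This is the sense in which it is simpler. A reader who counts (a)--(e) as free will find that the original proof takes fewer lines, and we do not claim otherwise.

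The work closest in method is the deterministic analysis of least squares in \citet[Section 8]{KBB} and \citet[Theorem 2.1]{KBBC}. Our rearrangement of the first-order condition is the ridge analogue of Equation (7) in the latter paper. The same device is standard for Z-estimators; see the proof of Theorem 5.21 in \citet{vdV}. Those arguments go on to bound the estimation error by the score, on an event where the perturbation is small, and then use a stochastic bound on the score. We omit both steps. The facts that allow this are classical: compactly supported functions determine weak convergence to a probability law, and a compactly supported Lipschitz function remains Lipschitz for the chordal metric on $\mathbb{R}^k\cup\{\infty\}$. We prove the versions we need and claim only their use in this problem.

{\scshape Outline:}
Section \ref{sec:notation} sets up the model and the test functions. Section \ref{sec:results} states the results, and Section \ref{sec:conclusion} concludes. Proofs are in Appendix \ref{app:proofs}.

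\section{Notation and Framework}\label{sec:notation}

The number of covariates $k$ is fixed, and the data follow
\begin{equation}\label{eqn:model}
y_i=x_i^\top\beta_n+\epsilon_i,\qquad \{(x_i^\top,\epsilon_i)\}_{i=1}^n\sim\mathbb{P}_n .
\end{equation}
Heteroskedasticity and serial dependence are restricted only through the following condition.

\begin{assumption}\label{asn:highlevel}
There are positive definite matrices $\Sigma$ and $\Omega$ such that, under $\mathbb{P}_n$,
\[
\frac1n\sum_{i=1}^n x_ix_i^\top\overset{p}{\to}\Sigma
\qquad\text{and}\qquad
S_n\equiv\frac1{\sqrt n}\sum_{i=1}^n x_i\epsilon_i\overset{d}{\to}S\sim\mathcal{N}_k(\mathbf{0},\Omega).
\]
\end{assumption}

Given $\beta_0\in\mathbb{R}^k$ and a possibly data-dependent $\lambda_n\ge0$, the \emph{ridge estimator} $\widehat\beta_{\lambda_n}$ is any measurable minimizer over $\beta\in\mathbb{R}^k$ of
\begin{equation}\label{eqn:objective}
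\sum_{i=1}^n(y_i-x_i^\top\beta)^2+\lambda_n\|\beta-\beta_0\|^2 .
\end{equation}
It agrees with the usual closed form whenever that is defined. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $t_+\equiv\max\{t,0\}$.

A \emph{test function} is a Lipschitz map $f:\mathbb{R}^k\to[0,1]$ with compact support. If $f$ has Lipschitz constant $L$ and vanishes for $\|z\|>r$, we set $C_f\equiv1+(1+r)L$.

The only fact about weak convergence that we import is the equivalence of two standard definitions \citep[Lemma 2.2]{vdV}. Namely, $X_n\overset{d}{\to}X$ means that $\mathbb{E}[h(X_n)]\to\mathbb{E}[h(X)]$ for every bounded continuous $h$, or equivalently that $\liminf_n\Pr(X_n\in G)\ge\Pr(X\in G)$ for every open $G$.

\section{Main Results}\label{sec:results}

\subsection{Asymptotic Distribution of the Ridge Estimator}

Fix $\lambda\ge0$ and $b\in\mathbb{R}^k$, and let $Z_n$ and $Z_n^*$ be as in \eqref{eqn:Z}. Define
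\[
A\equiv\Sigma+\lambda\mathbb{I}_k,\qquad
A_n\equiv\frac1n\sum_{i=1}^n x_ix_i^\top+\frac{\lambda_n}{n}\mathbb{I}_k,\qquad
c_n\equiv\frac{\lambda_n}{n}\sqrt n\,(\beta_n-\beta_0),
\]
and measure the distance between the sample problem and its limit by
\[
\Delta_n\equiv\|A^{-1}\|\,\big(\|A_n-A\|+\|c_n-\lambda b\|\big).
\]

\begin{proposition}[Finite-sample comparison]\label{prop:bound}
Let $\Sigma$ be positive definite. For every realization of the model \eqref{eqn:model}, every $\lambda_n\ge0$, and every test function $f$,
\begin{equation}\label{eqn:bound}
|f(Z_n)-f(Z_n^*)|\le\min\{1,\,C_f\Delta_n\}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{app:bound}.
\end{proof}

The bound holds even when $A_n$ is singular, and the score does not appear on its right-hand side. Compact support is what makes this possible.\footnote{Take $k=1$, $\lambda_n=\lambda=0$, $\Sigma=1$, $A_n=1+1/j$, and $S_n=(j+1)\pi$ for a positive integer $j$. Then $Z_n=j\pi$, $Z_n^*=(j+1)\pi$, and $\Delta_n=1/j$. The bounded Lipschitz function $(1+\cos z)/2$ differs by one at these two points for every $j$.} The main theorem of \citet{MSVXY} follows by averaging \eqref{eqn:bound}.

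\begin{theorem}[Gaussian approximation]\label{thm:distribution}
Let the model \eqref{eqn:model} satisfy Assumption \ref{asn:highlevel}. If $\lambda_n/n\overset{p}{\to}\lambda\in[0,\infty)$ and $\sqrt n(\beta_n-\beta_0)\to b\in\mathbb{R}^k$, then
\begin{equation}\label{eqn:limit}
\sqrt n\,(\widehat\beta_{\lambda_n}-\beta_n)\overset{d}{\to}
\mathcal{N}_k\big(-\lambda(\Sigma+\lambda\mathbb{I}_k)^{-1}b,\;
(\Sigma+\lambda\mathbb{I}_k)^{-1}\Omega(\Sigma+\lambda\mathbb{I}_k)^{-1}\big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:distribution}.
\end{proof}

The limit in \eqref{eqn:limit} is the law of $Z\equiv A^{-1}(S-\lambda b)$. At every sample size, \eqref{eqn:bound} and the triangle inequality give
\begin{equation}\label{eqn:error}
\big|\mathbb{E}[f(Z_n)]-\mathbb{E}[f(Z)]\big|
\le\mathbb{E}\big[\min\{1,C_f\Delta_n\}\big]
+\big|\mathbb{E}[f(Z_n^*)]-\mathbb{E}[f(Z)]\big| .
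\end{equation}
The first term accounts for the design, the penalty, and the drift of $\beta_n$. The second is the error in the central limit theorem for the score. No moment condition is needed for this bound.

\subsection{Prediction Risk}

To define risk we need a distribution for a new observation.

\begin{assumption}\label{asn:stationary}
The process $\{(x_i^\top,\epsilon_i)\}$ is strictly stationary. Its marginal law $\mathbb{P}$ satisfies $\mathbb{E}_{\mathbb{P}}[xx^\top]=\Sigma$, $\mathbb{E}_{\mathbb{P}}[x\epsilon]=\mathbf{0}$, and $\sigma^2\equiv\mathbb{E}_{\mathbb{P}}[\epsilon^2]<\infty$.
\end{assumption}

Draw $(x^\top,\epsilon)\sim\mathbb{P}$ independently of the data and put $y=x^\top\beta_n+\epsilon$. The \emph{prediction risk} is $R_n\equiv\mathbb{E}[(y-x^\top\widehat\beta_{\lambda_n})^2]$. With $A=\Sigma+\lambda\mathbb{I}_k$, the \emph{approximate excess risk} is
\[
R_n^e(\lambda;b,\Sigma,\Omega)\equiv
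\frac1n\Big(\lambda^2\,b^\top A^{-1}\Sigma A^{-1}b+\operatorname{trace}\big(A^{-1}\Omega A^{-1}\Sigma\big)\Big).
\]

\begin{theorem}[Excess prediction risk]\label{thm:risk}
Let the conditions of Theorem \ref{thm:distribution} and Assumption \ref{asn:stationary} hold, and let $\sup_n\mathbb{E}[(Z_n^\top\Sigma Z_n)^{1+\delta}]<\infty$ for some $\delta>0$. Then, for any estimators $(\widehat\Sigma,\widehat\Omega)\overset{p}{\to}(\Sigma,\Omega)$,
\[
R_n-\sigma^2=R_n^e(\lambda;b,\widehat\Sigma,\widehat\Omega)+o_p(1/n).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:risk}.
\end{proof}

This proof follows that of \citet{MSVXY}, with the standard truncation argument written out in place of their appeal to uniform integrability.

\subsection{Selection of $\lambda$}

When $\Sigma=\sigma_x^2\mathbb{I}_k$, the best penalty has a closed form. \citet{MSVXY} find it by differentiation. It can also be read off by completing a square.

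\begin{theorem}[Isotropic features]\label{thm:selection}
Let $\widehat\sigma_x^2>0$ and $\operatorname{trace}(\widehat\Omega)\ge0$, as holds with probability tending to one for consistent estimators. Consider minimizing over $\lambda\ge0$ either
\begin{enumerate}
\item[(1)] $\sup_{\|b\|\le B}R_n^e(\lambda;b,\widehat\sigma_x^2\mathbb{I}_k,\widehat\Omega)$, in which case put $m\equiv B^2$; or
\item[(2)] $\mathbb{E}_{b\sim\pi}[R_n^e(\lambda;b,\widehat\sigma_x^2\mathbb{I}_k,\widehat\Omega)]$ for a prior $\pi$, in which case put $m\equiv\mathbb{E}_\pi[b^\top b]$.
\end{enumerate}
If $0<m<\infty$, the minimizer $\widehat\lambda^*$ is unique, and the selected penalty is
\[
\widehat\lambda_n^*\equiv n\widehat\lambda^*=n\cdot\frac{\operatorname{trace}(\widehat\Omega)}{\widehat\sigma_x^2\,m}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:selection}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

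The first-order condition places the ridge estimation error within a small relative distance of an affine function of the score. For compactly supported test functions, a small relative distance is enough. Together these two observations prove the Gaussian approximation of \citet{MSVXY}, with an explicit error bound, without solving for the estimator or bounding its size.

\appendix

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:bound}}\label{app:bound}

\begin{proof}
The first-order condition for \eqref{eqn:objective} is $\sum_i x_i(y_i-x_i^\top\widehat\beta_{\lambda_n})=\lambda_n(\widehat\beta_{\lambda_n}-\beta_0)$. After substituting \eqref{eqn:model} and dividing by $\sqrt n$, it reads $A_nZ_n=S_n-c_n$. Since $AZ_n^*=S_n-\lambda b$,
\begin{equation}\label{eqn:relative}
d\equiv\|Z_n-Z_n^*\|=\big\|A^{-1}\big((A-A_n)Z_n+\lambda b-c_n\big)\big\|\le\Delta_n(1+\|Z_n\|).
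\end{equation}
Put $D\equiv|f(Z_n)-f(Z_n^*)|$, so that $D\le1$ and $D\le Ld$. If $D=0$ there is nothing to prove. Otherwise one of $Z_n$ and $Z_n^*$ has norm at most $r$, so $\|Z_n\|\le r+d$ and
\[
(1+\|Z_n\|)\,D\le(1+r)D+dD\le(1+r)Ld+d=C_f\,d .
\]
By \eqref{eqn:relative}, $D\le C_f\Delta_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:distribution}}\label{app:distribution}

\begin{proof}
The hypotheses and the triangle inequality give $\Delta_n\overset{p}{\to}0$. The first term on the right of \eqref{eqn:error} is at most $C_f\eta+\Pr(\Delta_n>\eta)$ for every $\eta>0$, so it tends to zero. The second tends to zero by the definition of $S_n\overset{d}{\to}S$, because $s\mapsto f(A^{-1}(s-\lambda b))$ is bounded and continuous. Thus $\mathbb{E}[f(Z_n)]\to\mathbb{E}[f(Z)]$ for every test function $f$.

This is convergence in distribution. Indeed, the indicator of an open set $G$ is the increasing limit of the test functions $f_j(z)\equiv\min\{1,\,j\operatorname{dist}(z,G^c),\,(j-\|z\|)_+\}$, where $\operatorname{dist}(z,\emptyset)=\infty$. Hence
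\[
\liminf_n\Pr(Z_n\in G)\ge\sup_j\mathbb{E}[f_j(Z)]=\Pr(Z\in G).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:risk}}\label{app:risk}

\begin{proof}
Let $q(z)\equiv z^\top\Sigma z$. The prediction error is $\epsilon-x^\top Z_n/\sqrt n$, so Assumption \ref{asn:stationary} and independence give $n(R_n-\sigma^2)=\mathbb{E}[q(Z_n)]$. The mean and variance in \eqref{eqn:limit} give $nR_n^e(\lambda;b,\Sigma,\Omega)=\mathbb{E}[q(Z)]$.

For $M>0$, the function $\min\{q,M\}$ is bounded and continuous, and it differs from $q$ by at most $M^{-\delta}q^{1+\delta}$. By Theorem \ref{thm:distribution},
\[
\limsup_n\big|\mathbb{E}[q(Z_n)]-\mathbb{E}[q(Z)]\big|
\le M^{-\delta}\Big(\sup_n\mathbb{E}[q(Z_n)^{1+\delta}]+\mathbb{E}[q(Z)^{1+\delta}]\Big).
\]
Letting $M\to\infty$ shows that $R_n-\sigma^2=R_n^e(\lambda;b,\Sigma,\Omega)+o(1/n)$. Finally, the function $nR_n^e(\lambda;b,\cdot,\cdot)$ does not depend on $n$, and it is defined and continuous near $(\Sigma,\Omega)$. Evaluating it at $(\widehat\Sigma,\widehat\Omega)$ therefore changes it by $o_p(1)$.
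\end{proof}

\subsection{Proof of Theorem \ref{thm:selection}}\label{app:selection}

\begin{proof}
Write $s\equiv\widehat\sigma_x^2$ and $T\equiv\operatorname{trace}(\widehat\Omega)$. Then
\[
nR_n^e(\lambda;b,s\mathbb{I}_k,\widehat\Omega)=\frac{s\,(\lambda^2\|b\|^2+T)}{(s+\lambda)^2}.
\]
This is affine and nondecreasing in $\|b\|^2$, so both the supremum in (1) and the expectation in (2) replace $\|b\|^2$ by $m$. The identity $(m\lambda^2+T)(ms^2+T)=mT(s+\lambda)^2+(ms\lambda-T)^2$ gives
\[
\frac{s\,(m\lambda^2+T)}{(s+\lambda)^2}
=\frac{s}{ms^2+T}\left[mT+\Big(\frac{ms\lambda-T}{s+\lambda}\Big)^2\right],
\]
which is smallest exactly when $\lambda=T/(sm)$.
\end{proof}

\end{document}
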